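# How Long Does Modified-CS Stay Locked? A Sharp Threshold for Time Invariant Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**—Modified-CS recovers a sequence of sparse signals by feeding each support estimate into the next $\ell_1$ program. Its known stability guarantees need an accurate start and a restricted isometry bound at all times. Independent Gaussian matrices eventually violate that bound, and we determine what happens then. Let the signals have length $m$, with $S$ nonzero entries of comparable size and $S_a$ support additions per frame, and let $R=\min(S/S_a,\sqrt{\mathrm{SNR}})$. Suppose that $m/S$ and $R$ grow polynomially in $S$ and that there are $n=\Theta(S)$ measurements per frame. We show that modified-CS keeps the support for $R^{(1+o(1))(n-S)}$ frames, and that it finds the support from scratch in $(m/S)^{(1+o(1))S}$ frames. The two times balance at
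$$n_c=S+\frac{S\log(m/S)}{\log R},$$
and this is a sharp threshold. Above it, a time invariant error bound holds with high probability at each time, and eventually does so from any start. Below it, the estimate eventually misses almost all of the support, even after a perfect start.

## I. Introduction

A vector of length $m$ with $S$ nonzero entries can be recovered by $\ell_1$ minimization from about $S\log(m/S)$ random measurements [5], [6]. Fewer suffice for a sequence of vectors whose support changes slowly [2]–[4]. Modified-CS [2] obtains this saving by leaving the previous support estimate out of the $\ell_1$ penalty. Because the estimate is fed back, its errors might build up over time.

Zhan and Vaswani [1] proved that they do not, under two main conditions. The first support estimate must be accurate, and every measurement matrix $A_t$ must have restricted isometry constant $\delta_{S+6S_a}\le0.207$. They name the start condition as a possible limitation of their analysis. Their experiments also do best when $A_t$ changes with time.

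However, if the $A_t$ are independent Gaussian matrices, the second condition fails at some time with probability one. It also requires order $S\log(m/S)$ measurements [6], as plain $\ell_1$ minimization does. This raises the question studied here. *When modified-CS runs forever on fresh matrices, how long does it take to lose the support, how long does it take to find it again, and in which state does it spend its time?* As for phase-locked loops [15], we speak of losing and acquiring lock.

### A. Contributions

We answer the question for Algorithm 1 of [1] with $n=\Theta(S)$ measurements per frame.

1. We find the exponents of both transition times, including their constants (Theorem 3.1). The acquisition time is superexponential in $S$, so the start condition of [1] reflects a real property of the algorithm in this range.
2. We find the exponent of the long-run odds of being locked (Theorem 3.2). This gives the sharp threshold $n_c$ for stability over an infinite horizon (Corollary 3.3).
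3. We show that the algorithm repairs its own mistakes. Without noise, the first inexact frame occurs at about the *square root* of the time at which lock is lost. An analysis that requires exact recovery in every frame therefore cannot give the right exponent.

### B. Notation

For a set $T$, $v_T$ is a subvector and $A_T$ is a column submatrix. We write $A'$ for the transpose, $A^\dagger$ for the pseudo-inverse, $\|\cdot\|$ for the Euclidean or operator norm, and $\triangle$ for symmetric difference. Also, $\chi_d$ is the norm of a standard Gaussian vector in $\mathbb R^d$.

The letters $C,c$ denote positive constants that may change from line to line. They depend only on the constants of Assumption 1 and on the small fixed numbers $\kappa,\eta,\delta$ used below. Throughout, $S$ is large. All $o(\cdot)$ terms refer to $S\to\infty$ and are uniform over signals, noise, starts and times.

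### C. Problem Definition

We observe
$$y_t=A_tx_t+w_t,\qquad \|w_t\|\le\epsilon,\qquad t=1,2,\dots$$
Let $N_t$ be the support of $x_t\in\mathbb R^m$, and define
$$R=\min\left(\frac S{S_a},\frac{\sqrt S}{\epsilon}\right),\qquad D=\frac SR=\max(S_a,\epsilon\sqrt S),\qquad L=\log\frac mS .$$

**Assumption 1.** Fix $c_0\in(0,1)$, $K\ge1$, and a support threshold $\alpha\in(0,1)$.

1. *(signal)* $|N_t|=S$ and $|N_t\setminus N_{t-1}|=S_a\ge1$. On $N_t$ we have $1\le|(x_t)_i|\le K$.
2. *(noise)* $c_0\epsilon\le\|w_t\|\le\epsilon$. The case $\epsilon=0$ is allowed.
3. *(matrices)* The $A_t$ are independent $n\times m$ matrices with independent $\mathcal N(0,1/n)$ entries. The sequences $x_t,w_t$ are deterministic.
4. *(scaling)* $S^{1+c_0}\le m\le S^{1/c_0}$, $\ (1+c_0)S\le n\le S/c_0$, and $R\ge S^{c_0}$.

Thus $L$, $\log R$, $\log S$ and $\log m$ have the same order. The locations, signs and values of the entries are otherwise arbitrary. Signal Change Assumptions 1 of [1], with unit step and a fixed number of levels, is an example. Random signals and noise that are independent of the matrices are covered by conditioning.

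### D. Other Related Work

Recovery of a single frame with partly known support is well understood [2], [7]–[10]. The closest result is that of Mansour and Saab [7]. For a fixed support estimate, order $S+S_a\log(m/S_a)$ Gaussian measurements succeed except with probability $e^{-cn}$. A union bound then protects $e^{cn}$ frames. Their guarantee for all support estimates at once needs order $S\log(m/S)$ measurements. A finite-horizon guarantee for a different recursion appears in [11]. None of these results describes the recursion after a failed frame.

Barriers that trap local search in a single sparse regression problem are studied in [13]. Comparing the escape times from two wells is the standard approach to metastability [14]. We also use the block decomposition of [5], the quotient property [18], the inradius argument for random polytopes [19], and an inexact dual certificate [20].

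### E. Paper Organization

Section II describes the algorithm and one step of it. Section III gives the results. Section IV states the transition bounds from which they follow, and Section V concludes. All proofs are in the Appendix.

## II. Modified-CS for Recursive Reconstruction

### A. Modified-CS

**Algorithm 1.** Start from any set $\hat N_0$ with $|\hat N_0|\le n$. For $t\ge1$:

1. Set $T_t=\hat N_{t-1}$ and let $\hat x_t$ solve
$$\min_\beta\|\beta_{T_t^c}\|_1\quad\text{s.t.}\quad\|y_t-A_t\beta\|\le\epsilon .$$
If there are several minimizers, take the one with the smallest residual.
2. Set $\hat N_t=\{i:|(\hat x_t)_i|>\alpha\}$.

The sets $\hat N_t$ form a time-inhomogeneous Markov chain. By Lemma 2.2 below, $|\hat N_t|\le n$ for all $t$, almost surely.

### B. Some Definitions

Let $e_t=|\hat N_t\triangle N_t|$ be the support error and $k_t=|\hat N_t\cap N_t|$ the number of hits. We say that the algorithm is **locked** at time $t$ if
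$$e_t\le J:=S/L^2 .$$
A start is **accurate** if $e_0\le D$, and **cold** if $\hat N_0=\emptyset$. Let $\tau_{\rm loss}$ be the first time at which the algorithm is not locked, and $\tau_{\rm acq}$ the first time at which it is locked. Put
$$E_{\rm loss}=(n-S)\log R,\qquad E_{\rm acq}=S\log(m/S).$$

### C. Modified-CS Error at Time $t$

Fix small constants $\eta>0$ and $0<\delta\le c_0/10$. Condition on $T=T_t$ and drop the index $t$. Write
$$s=|T|,\quad d=n-s,\quad \Delta=N\setminus T,\quad j=|\Delta|,$$
$$h=\hat x-x,\quad z=\hat x_{T^c},\quad \xi=\|h_{T^c}\|.$$
Since $x$ is feasible, $\|z\|_1\le\|x_\Delta\|_1$. Every miss or extra $i$ has $|h_i|\ge\min(\alpha,1-\alpha)$. Hence
$$\|Ah\|\le2\epsilon,\qquad \|h_{T^c}\|_1\le2\min(Kj,\sqrt j\,\|h\|),\qquad e_t\le C\|h\|^2. \tag{1}$$

The first lemma replaces the restricted isometry condition by a moment bound of nearly optimal order.

**Lemma 2.1.** Let $\Phi$ have $\nu\in[L^2,n]$ rows, between $m/2$ and $m$ columns, and independent $\mathcal N(0,1/\nu)$ entries. Let $W$ be a fixed set with $\nu-|W|\ge\delta\nu$, and put $p=\lceil\nu/L\rceil$. There is a random variable $X$ such that
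$$\|f\|\le X\big(\|\Phi f\|+\|f_{W^c}\|_1/\sqrt p\big)\quad\text{for all vectors } f,$$
and $(\mathbb EX^q)^{1/q}\le C$ for $q=(1-\eta)(\nu-|W|)$. In particular, $X\le C$ except with probability $e^{-c\nu}$.

Let $\mathcal V$ be the range of $A_T$, and $\Pi$ the orthogonal projection onto it. Let the columns of $Q=Q(\mathcal V)$ be an orthonormal basis of $\mathcal V^\perp$. Define
$$B=\sqrt n\,Q'A_{T^c},\qquad v=Bx_{T^c},\qquad \tilde w=\sqrt n\,Q'w .$$
The matrix $B$ has $d$ rows. It is standard Gaussian and independent of $\mathcal V$. We denote its columns by $b_i$.

**Lemma 2.2.**

1. Almost surely, $z$ is the unique solution of
$$\min\|z\|_1\quad\text{s.t.}\quad\|v+\tilde w-Bz\|\le\sqrt n\,\epsilon . \tag{2}$$
It has at most $d$ nonzero entries, and $\|Bz\|\le\|v+\tilde w\|$. If $z\ne0$, there is a unit vector $u$ with $|b_i'u|=\max_l|b_l'u|$ for all $i\in\operatorname{supp}z$. The same holds for any data vector and any subfamily of at least $d$ columns.
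2. Let $s\ge1$. Given $(\mathcal V,B)$, the error on $T$ has the law
$$h_T=\frac{V\sqrt n}{\chi_{d+1}}\,\omega,\qquad V=\Big\|\Pi w-\frac{\xi g}{\sqrt n}\Big\|. \tag{3}$$
Here $g$ is standard Gaussian in $\mathcal V$, $\omega$ is uniform on the unit sphere of $\mathbb R^T$, and $g,\chi_{d+1},\omega$ are independent.

**Lemma 2.3.** Let $d,j\ge1$. Given any value of $v$, with probability at least $1-e^{-cd}/20$,
$$\|z\|_1\le4\|v\|,\qquad \xi\le C\big(\sqrt n+L\|v\|/\sqrt d\big).$$

If $d=0$ or $j=0$, then $z=0$ and $\xi\le K\sqrt S$. The three lemmas are proved in Appendices A–C.

## III. Stability over Time Results

### A. Time to Lose and to Acquire Lock

**Theorem 3.1.** Consider Algorithm 1 under Assumption 1.

1. *(loss of lock)* From an accurate start, $\log\tau_{\rm loss}=E_{\rm loss}+o(S\log S)$.
2. *(acquisition)* From a cold start, $\log\tau_{\rm acq}=E_{\rm acq}+o(S\log S)$.
3. *(first mistake)* If $\epsilon=0$ and $\hat N_0=N_0$, then the first time $\tau_1$ with $\hat x_t\ne x_t$ satisfies $\log\tau_1=\frac12E_{\rm loss}+o(S\log S)$.

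Each statement holds in probability, and also with the time replaced by its expectation.

### B. The Long Run

Fix $\kappa>0$, and let $t_*=\exp\big(\min(E_{\rm loss},E_{\rm acq})+\kappa S\log S\big)$.

**Theorem 3.2.** Consider Algorithm 1 under Assumption 1. For every start and every $t\ge t_*$,
$$\log\frac{\mathbb P(\text{locked at }t)}{\mathbb P(\text{not locked at }t)}=(n-S)\log R-S\log\frac mS+o(S\log S).$$

**Corollary 3.3 (sharp threshold).** Let $n_c=S+S\log(m/S)/\log R$.

1. Suppose that $n\ge(1+\kappa)n_c$. Then, with probability at least $1-e^{-cS}$,
$$\|\hat x_t-x_t\|\le C\epsilon\quad\text{and}\quad e_t\le C\epsilon^2 .$$
This holds for each $t\ge1$ from an accurate start, and for each $t\ge t_*+1$ from any start.
2. Suppose that $n\le(1-\kappa)n_c$. Then, for every start and each $t\ge t_*$, we have $k_t\le\kappa S$ with probability at least $1-e^{-cS}$.

The proofs are in Appendix G.

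### C. Discussion

As an example, take $m=S^2$, $S_a=\sqrt S$ and no noise. Then $n_c=3S$, whereas the condition of [1] needs order $S\log S$ measurements. Acquisition takes about $S^S$ frames. With $n=2S$, lock lasts about $S^{S/2}$ frames, so in the long run the algorithm is almost always lost. With $n=4S$, lock lasts about $S^{3S/2}$ frames, and it is almost always locked.

These times are far beyond any experiment. On a practical horizon, Theorem 3.1 says that the start alone decides whether the algorithm is locked. The threshold $n_c$ concerns the infinite horizon for which time invariant bounds are stated.

Support change enters only through $R$, so it acts like noise at signal-to-noise ratio $(S/S_a)^2$. When true noise dominates, put $\mathrm{SNR}=S/\epsilon^2$. Then
$$n_c-S=\frac{2S\log(m/S)}{\log\mathrm{SNR}} .$$
To first order, the right side is the information-theoretic threshold of [12] for recovering a *binary* sparse vector from a *single* frame. The long-run requirement of modified-CS is that quantity plus one measurement for each unknown amplitude.

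The factor $\frac12$ in Theorem 3.1 has a simple source in the proof. A mistake occurs when the new columns combine to a vector unusually close to the range of $A_T$. To erase the old support as well, the least squares error (3) must also be unusually large. Each of these events has probability about $R^{-(n-S)/2}$.

## IV. The Transition Bounds

The results follow from two upper bounds on escape probabilities and two matching lower bounds. Assumption 1 is invariant under time shifts, so each bound can be applied from any stopping time.

### A. Keeping Lock

**Proposition 4.1.** From an accurate start, for every $t$,
$$\mathbb P(\tau_{\rm loss}=t)\le q_+:=(2L^2/R)^{(1-\eta)^2(n-S)}.$$
Moreover, given any locked state at time $t-1$, we have $\|\hat x_t-x_t\|\le C\epsilon$ except with probability $e^{-cS}$.

The proof is in Appendix D.

### B. Staying Lost

We must exclude a gradual acquisition, in which a few correct indices are collected per frame. The next two lemmas show that new hits are expensive and that old hits are dropped.

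**Lemma 4.2 (gains).** Suppose that $j\ge\delta S/2$. Let $\Delta\subseteq M\subseteq T^c$ with $|M|\le2S$, and put $G=|M\cap\operatorname{supp}z|$. Then
$$\mathbb E\,e^{(1-\eta)LG}\le\exp(dS^{-c}).$$

**Lemma 4.3 (losses).** Suppose that $j\ge\delta S/2$. Let $F\subseteq T$ with $|F|\ge\delta S$, and let $Y$ count the $i\in F$ with $|\hat x_i|\le\alpha$. Then
$$\mathbb E\,e^{-Y}\le\tfrac12e^{-cd/L}.$$

**Proposition 4.4.** Suppose that $|\hat N_0|\le\delta S$, and let $\tau'$ be the first time with $k_t\ge(1-\delta)S$. For every $t$,
$$\mathbb P(\tau'=t)\le q_-:=C\exp\big(n-(1-\eta)^2(1-2\delta)SL\big),$$
and $\mathbb P(\tau'\ge t,\ k_t\ge2\delta S)\le e^{-S}$.

The proofs are in Appendix E.

### C. Losing and Acquiring Lock in Two Steps

**Proposition 4.5.** From any start, the following hold.

1. With probability at least $p_+=\exp(-E_{\rm acq}-o(SL))$, we have $e_t\le D$ for some $t\le2$.
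2. With probability at least $p_-=\exp(-E_{\rm loss}-o(SL))$, we have $|\hat N_t|\le\delta S$ for some $t\le2$.

The proof is in Appendix F.

## V. Conclusions and Future Work

With fresh Gaussian matrices and $n=\Theta(S)$, modified-CS alternates between a locked state and a lost state. We found the exponents of both holding times, and the number of measurements at which the locked state takes over.

The analysis assumes a bounded dynamic range and uses the independence of the matrices. It does not cover a fixed matrix, or the Add-LS-Del variant of [1]. It would be useful to know whether either of these changes the exponents.

## Appendix

We use the following standard facts. Let $H$ be an $a\times b$ standard Gaussian matrix.

* **(G1)** [17] $\mathbb P(\|H\|>\sqrt a+\sqrt b+r)\le e^{-r^2/2}$. If $a\ge b$, then also $\mathbb P(\sigma_{\min}(H)<\sqrt a-\sqrt b-r)\le e^{-r^2/2}$.
* **(G2)** [16] If $a\ge b\ge2$, then $\mathbb P(\sigma_{\min}(H)\le r\sqrt a)\le\big(ear/(a-b+1)\big)^{a-b+1}$.
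* **(G3)** For $0<r\le1$, $(cr)^d\le\mathbb P(\chi_d\le r\sqrt d)\le(Cr)^d$.
* **(G4)** The projection of a fixed unit vector onto a uniformly random $d$-dimensional subspace of $\mathbb R^n$ has norm between $\frac12\sqrt{d/n}$ and $2\sqrt{d/n}$, except with probability $2e^{-cd}$.

### A. Proof of Lemma 2.1

Let $\sigma=\min_P\sigma_{\min}(\Phi_{W\cup P})$ and $\Lambda=\max_P\|\Phi_P\|$, where $P$ ranges over the $p$-subsets of $W^c$. Note that $\sigma\le\Lambda$.

Split $W^c$ into blocks $P_0,P_1,\dots$ of size $p$, in decreasing order of $|f_i|$. Then
$$\Sigma:=\sum_{l\ge1}\|f_{P_l}\|\le\|f_{W^c}\|_1/\sqrt p,\qquad \sigma\|f_{W\cup P_0}\|\le\|\Phi f\|+\Lambda\Sigma .$$
So the claimed inequality holds with $X=(1+2\Lambda)/\sigma$.

There are at most $m^p=e^{O(\nu)}$ sets $P$, and $p=o(\nu)$. Put $\nu'=\nu-|W|$. By (G2) and a union bound,
$$\mathbb P(\sigma\le r)\le(Cr)^{(1-\eta/2)\nu'}.$$
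Hence $1/\sigma$ has bounded $L^{(1-3\eta/4)\nu'}$ norm. By (G1) and a union bound, $\mathbb P(\Lambda>C+r)\le e^{-\nu r^2/2}$. Hence $\Lambda$ has bounded $L^{q'}$ norm for any $q'=O(\nu)$.

Hölder's inequality gives the moment bound, and Markov's inequality gives the last claim. ∎

### B. Proof of Lemma 2.2

*Part 1.* Minimizing the residual over $\beta_T$ reduces the program to (2). With our tie-breaking rule, $\hat x_T=A_T^\dagger(y-A_{T^c}z)$.

Suppose that the optimal value of (2) is positive. By duality there is a vector $u_0\ne0$ with $\|B'u_0\|_\infty\le1$ such that every minimizer satisfies
$$b_i'u_0=\operatorname{sgn}z_i\ \text{ on }\operatorname{supp}z,\qquad v+\tilde w-Bz=\sqrt n\,\epsilon\,u_0/\|u_0\| .$$
Almost surely, any $d$ columns are linearly independent, and no $d+1$ signed columns lie on a hyperplane $\{b:b'u_0=1\}$. So at most $d$ columns are active, and the second equation determines $z$. This is the usual general position argument [21].

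The residual has nonnegative inner product with $Bz$, so $\|Bz\|\le\|v+\tilde w\|$. Finally, take $u=u_0/\|u_0\|$.

*Part 2.* We have $h_T=A_T^\dagger\Pi(w-A_{T^c}h_{T^c})$. Given $\mathcal V$, the matrices $A_T$, $B$ and $\Pi A_{T^c}$ are independent, and $h_{T^c}$ is a function of $B$. So $\Pi A_{T^c}h_{T^c}$ has the law of $\xi g/\sqrt n$.

In an orthonormal basis of $\mathcal V$, the matrix $A_T$ becomes an $s\times s$ matrix $H$. Its conditional law is invariant under left and right rotations. Also, $nH'H$ is Wishart with $n$ degrees of freedom, and therefore so is $nHH'$. For a fixed vector $f$, it follows that $H^{-1}f$ has a uniform direction, independent of its norm, and that
$$\|H^{-1}f\|^2=f'(HH')^{-1}f\sim n\|f\|^2/\chi^2_{n-s+1}.$$
This gives (3). ∎

### C. Proof of Lemma 2.3

Let $B_0$ consist of $4n$ columns outside $T\cup N$. These are independent of $v$. By (G1), $\sigma_{\min}(B_0')\ge\sqrt n/2$ except with probability $e^{-n/8}$. The vector $B_0^\dagger v$, padded with zeros, is then feasible for (2) and has $\ell_1$ norm at most $4\|v\|$. Thus $\|z\|_1\le4\|v\|$.

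Since $\xi\le\|z\|+K\sqrt S$, it remains to bound $\|z\|$. If $d<L^2$, the bound $\|z\|\le\|z\|_1$ suffices.

Let $d\ge L^2$. Put $\bar x=x_{T^c}/\|x_{T^c}\|$ and write $z=z^\perp+a\bar x$ with $z^\perp\perp\bar x$. Then
$$|a|\le K\|z\|_1/\sqrt j\le K^2\sqrt j,\qquad\|z^\perp\|_1\le(1+K)\|z\|_1,$$
$$\|Bz^\perp\|\le\|Bz\|+|a|\,\|v\|/\sqrt j\le(1+K^2)\|v\|+\|\tilde w\| .$$

Form $\tilde B$ from $B$ by replacing $B\bar x$ with an independent standard Gaussian vector. Then $\tilde B$ is standard Gaussian, is independent of $v$, and satisfies $\tilde Bz^\perp=Bz^\perp$. By (G4), $\|\tilde w\|\le2\epsilon\sqrt d$ except with probability $2e^{-cd}$. Apply Lemma 2.1 to $\tilde B/\sqrt d$ with $W=\emptyset$. Except with probability $Ce^{-cd}$, we get
$$\|z^\perp\|\le C\big(\epsilon+\sqrt L\,\|v\|/\sqrt d\big).$$
Since $\epsilon\le\sqrt n$ and $d\ge L^2\to\infty$, the lemma follows after decreasing $c$. ∎

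### D. Proof of Proposition 4.1

Suppose that $e_{t-1}\le J$. Then $|T|\le S+J$ and $j\le e_{t-1}+S_a$. Apply Lemma 2.1 with $\Phi=A_t$ and $W=T$. Given the past, the resulting variable $X_t$ has $L^q$ norm at most $C$, where $q=(1-\eta)^2(n-S)$. By (1) and the definition of $D$,
$$\sqrt{e_t}\le C\|h\|\le CX_t\sqrt{L/S}\,(e_{t-1}+D).$$

Define $U_t=\min\{1,(e_t+D)/(J+D)\}$. Using $\min(1,r)\le\sqrt r$ and $J=S/L^2$, we obtain
$$U_t\le\frac DJ+\sqrt{\frac{e_t}J}\le\frac DJ+\frac{CX_t}{\sqrt L}\,U_{t-1}\qquad\text{on }\{\tau_{\rm loss}\ge t\}.$$
Let $a_t$ be the $L^q$ norm of $U_t\mathbf 1\{\tau_{\rm loss}\ge t\}$. For large $S$, the last display gives $a_t\le D/J+a_{t-1}/2$. Since $a_0\le2D/J$, we have $a_t\le2D/J=2L^2/R$ for all $t$. On $\{\tau_{\rm loss}=t\}$ we have $U_t=1$, so this event has probability at most $a_t^q\le q_+$.

For the second claim, the other bound in (1) gives
$$\|h\|\le2X_t\big(\epsilon+\sqrt{j/p}\,\|h\|\big). \tag{4}$$
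Here $j/p\le C/L$. So $\|h\|\le C\epsilon$ on the event $X_t\le C$. ∎

### E. Proofs of Lemmas 4.2 and 4.3 and Proposition 4.4

**Proof of Lemma 4.2.** The case $d=0$ is trivial, so let $d\ge1$ and condition on $\mathcal V$. Let $B_0$ consist of the columns outside $T\cup M$. There are at least $m/2$ of them, and they are independent of $(v,B_M)$. For $I\subseteq M$ with $|I|=i$, put
$$\pi_I=\mathbb P(M\cap\operatorname{supp}z=I).$$
Choose a constant $r\ge2$ with $m^{1/r}\le e^{\eta L/2}$, and let $c_1=\delta/(4r^2K^2)$.

*Small sets, $i\le c_1S$.* If $M\cap\operatorname{supp}z=I$, then $z$ still solves (2) after the columns in $M\setminus I$ are deleted, with the data $v+\tilde w$ unchanged. So $\pi_I\le\mathbb P(\mathcal E)$, where $\mathcal E$ is the event that the solution of this reduced program uses every column in $I$. The event $\mathcal E$ depends only on $(v,B_I,B_0)$.

Let $\mathbb P_0$ be the law with the same marginals under which $v$ and $B_I$ are independent. Under $\mathbb P_0$, the columns of the reduced program are exchangeable given the data, and at most $d$ of them are used. Hence $\mathbb P_0(\mathcal E)\le(2d/m)^i$.

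If $x_I=0$, the true law is $\mathbb P_0$. Otherwise it differs from $\mathbb P_0$ in one respect. In each of the $d$ rows, the standard Gaussians $v/\|x_\Delta\|$ and $B_Ix_I/\|x_I\|$ have correlation $\varrho=\|x_I\|/\|x_\Delta\|$. We have $\varrho^2\le K^2i/j\le1/(2r^2)$. A Gaussian integral shows that the likelihood ratio $\ell$ satisfies
$$\mathbb E_0\ell^{\,r}=\big[(1-\varrho^2)^{r-1}\big(1-(r-1)^2\varrho^2\big)\big]^{-d/2}\le e^{r^2\varrho^2d}\le e^{Ci}.$$
By Hölder's inequality, $\pi_I\le e^{Ci}(2d/m)^{i(1-1/r)}$. Therefore
$$e^{(1-\eta)Li}\pi_I\le\big(C(d/S)e^{-\eta L/2}\big)^i .$$
The sum of these terms over all small sets, including $\emptyset$, is at most $\exp(Cde^{-\eta L/2})$.

*Large sets, $i>c_1S$.* Let $\theta^2=2(1-\eta/4)L$. Let $\mathcal B$ be the event that some unit vector $u\in\mathbb R^d$ has $\|B_0'u\|_\infty\le\theta$.

All columns have norm at most $m$, except with probability $e^{-m^2/4}$. The unit sphere has a $(1/m)$-net with at most $(3m)^n$ points. For each net point $u_0$,
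$$\mathbb P(\|B_0'u_0\|_\infty\le\theta+1)\le\exp\big(-\tfrac m2\,\mathbb P(\chi_1>\theta+1)\big)\le\exp(-Se^{\eta L/8}).$$
Thus $\mathbb P(\mathcal B)\le e^{-SL^2}$.

Outside $\mathcal B$, Lemma 2.2 shows that $I\subseteq\operatorname{supp}z$ forces $\|B_I\|\ge\theta\sqrt i$. By (G1), and since $d\le Ci$,
$$\pi_I\le e^{-SL^2}+\exp\big(-\tfrac12(\theta\sqrt i-\sqrt d-\sqrt i)^2\big)\le e^{-(1-\eta/2)Li}.$$
So the large sets contribute at most $4^Se^{-c_1\eta SL/2}\le e^{-S}$ to the expectation.

Adding the two contributions and using $L\ge c_0\log S$ proves the lemma. ∎

**Proof of Lemma 4.3.** In (3), write $\omega=\zeta/\|\zeta\|$ with $\zeta$ standard Gaussian in $\mathbb R^T$. Note that $s\ge\delta S$. Consider the following events.

* (a) $c\sqrt n\le\xi\le CL\sqrt n$.
* (b) $s/2\le\|g\|^2\le2s$.
* (c) $c\sqrt{d+1}\le\chi_{d+1}\le2\sqrt n$.
* (d) $\big|\sqrt s/\|\zeta\|-1\big|\le\alpha/(4K)$.

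By Lemma 4.2 with $M=\Delta$, at least half of $\Delta$ lies outside $\operatorname{supp}z$, except with probability $e^{-2n}$. This gives the lower bound in (a). The upper bound follows from Lemma 2.3, since $\|v\|\le C\sqrt{nd}$ except with probability $e^{-d}/20$. The lower bound in (c) fails with probability at most $e^{-d}/20$, by (G3). The remaining inequalities fail with probability at most $Ce^{-cn}$. So all four events hold except with probability $e^{-cd}/4$.

Put $\rho=V\sqrt n/(\chi_{d+1}\sqrt s)$, so that $\hat x_i=x_i+\rho\zeta_i\sqrt s/\|\zeta\|$ for $i\in T$. Since $\epsilon=o(\sqrt n)$, events (a)–(c) give
$$c\le\rho\le CL\sqrt{n/(d+1)} .$$
These three events and $\rho$ are independent of $\zeta$. Given such a $\rho$, the events $\{|x_i+\rho\zeta_i|\le\alpha/2\}$ for $i\in F$ are independent, and each has probability at least $c/\rho$. On (d), each of them implies $|\hat x_i|\le\alpha$. Hence
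$$\mathbb Ee^{-Y}\le\tfrac14e^{-cd}+\exp\big(-c\sqrt{n(d+1)}/L\big).$$
The lemma follows because $\sqrt{n(d+1)}\ge(d+\sqrt n)/2$ and $\sqrt n/L\to\infty$. ∎

**Proof of Proposition 4.4.** Fix a target time $t_1$. We follow the overlap with the support *at that time*,
$$Z_t=|\hat N_t\cap N_{t_1}| .$$
This also accounts for extras that later become correct. Put $\lambda=(1-\eta)^2L$.

On $\{\tau'\ge t\}$ we have $j\ge\delta S-S_a\ge\delta S/2$. Take $M=\Delta\cup(N_{t_1}\setminus T)$ and $F=T\cap N_{t_1}$. Then $Z_t\le Z_{t-1}+G-Y$.

If $Z_{t-1}\ge\delta S$, then Hölder's inequality and the two lemmas give, conditionally on the past,
$$\mathbb Ee^{\lambda(G-Y)}\le\big(\mathbb Ee^{(1-\eta)LG}\big)^{1-\eta}\big(\mathbb Ee^{-Y}\big)^{\eta}\le2^{-\eta}e^{dS^{-c}-c\eta d/L}\le2^{-\eta}.$$
If $Z_{t-1}<\delta S$, Lemma 4.2 alone bounds the conditional mean of $e^{\lambda Z_t}$ by $e^{\lambda\delta S+n}$.

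So $a_t=\mathbb E[e^{\lambda Z_t};\tau'\ge t]$ satisfies
$$a_t\le2^{-\eta}a_{t-1}+e^{\lambda\delta S+n},\qquad a_0\le e^{\lambda\delta S}.$$
Hence $a_{t_1}\le Ce^{\lambda\delta S+n}$. Since $Z_{t_1}=k_{t_1}$, both claims follow from Markov's inequality. ∎

### F. Proof of Proposition 4.5

In this proof, $P\gtrsim P'$ means $P\ge e^{-o(SL)}P'$.

**Step 1: steering the entries in $T$.** Suppose that $s\ge\delta S$, and condition on $(\mathcal V,B)$ with $\xi\le C\sqrt n$. We claim that
$$\mathbb P(\|h_T\|_\infty\le\alpha)\gtrsim1,\qquad\mathbb P(\|\hat x_T\|_\infty\le\alpha)\gtrsim\Big(\frac{\xi+\|\Pi w\|}{\sqrt n}\Big)^{d+1}. \tag{5}$$

With probability at least $1/3$, we have $g'\Pi w\le0$ and $s/2\le\|g\|^2\le2s$. In that case $c(\xi+\|\Pi w\|)\le V\le C\sqrt n$. Given $V>0$, formula (3) shows that $h_T$ has density
$$\frac{r^de^{-r^2/2}}{2^{(d-1)/2}\,\Gamma(\frac{d+1}2)}\cdot\frac{r}{|\mathbb S^{s-1}|\,\|f\|^{s}},\qquad r=\frac{V\sqrt n}{\|f\|},$$
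at the point $f$. On a shell $c\sqrt n\le\|f\|\le C\sqrt n$, Stirling's formula bounds this below by $e^{-O(n)}(V/\sqrt n)^{d+1}$.

Consider either of the cubes $[-\alpha,\alpha]^T$ and $-x_T+[-\alpha,\alpha]^T$. The part of it where all $|f_i|\ge\alpha/2$ has volume at least $\alpha^s$ and lies in such a shell. This proves the second bound in (5). The probability in the first bound is nonincreasing in $V$, so we may evaluate it at $V=C\sqrt n$.

**Step 2: two events for $z$.** Let $d,j\ge1$. The vector $v$ is $\mathcal N(0,\|x_\Delta\|^2I_d)$. Apply (G3) and Lemma 2.3, first on the event $\|v\|\le\sqrt{nd}/L$ and then on the event $\|v\|\le j\sqrt{d/n}/L$. This gives
$$\mathbb P\big(\|z\|_1\le4n/L,\ \ \xi\le C\sqrt n\big)\gtrsim1, \tag{6}$$
$$\mathbb P\big(\|z\|_1\le4j/L,\ \ \sqrt j/2\le\xi\le C\sqrt n\big)\gtrsim(j/n)^{d/2}. \tag{7}$$
The lower bound on $\xi$ uses $\xi\ge(\|x_\Delta\|_1-\|z\|_1)/\sqrt j$. Bound (6) is trivially true if $d=0$ or $j=0$.

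If $s\ge\delta S$, we may add the requirement $\|\Pi w\|\ge c\epsilon$ to (6). Indeed, by (G4) and the noise assumption, it holds with probability $1-o(1)$, independently of $v$.

**Step 3: removing extras.** Call time $t$ *clean* if
$$|T_t\setminus N_t|\le\delta S\quad\text{and}\quad|N_t\setminus T_t|\ge S_a/2 .$$
We show that either time 1 is clean, or time 2 is clean with probability $\gtrsim1$.

If $|T_1|\le\delta S$, then time 1 is clean. Otherwise, by (5) and (6), the event
$$\{\|z\|_1\le4n/L,\ \ \|h_T\|_\infty\le\alpha\}$$
has probability $\gtrsim1$ at time 1. On this event, $\hat N_1\setminus N_1$ is disjoint from $T_1$ and has size $o(S)$.

The event is invariant under permutations of the columns outside $T_1\cup N_1$. Given the event, each such index therefore lies in $\hat N_1$ with probability at most $n/(m-n-S)=o(1)$. By Markov's inequality, with conditional probability $1-o(1)$, at least half of $N_2\setminus N_1$ lies outside $\hat N_1$. Time 2 is then clean.

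**Step 4: acquiring lock at a clean time.** Let $W=T\cup N$, so that $|W|\le(1+\delta)S$. Let $a$ be the first row of $\sqrt nA$, and put $\theta=\sqrt{2L}+1$. Consider the event that
$$|a_i|\le L^{-2}\ \text{ on }T,\qquad|a_i-\theta\operatorname{sgn}x_i|\le L^{-2}\ \text{ on }\Delta,\qquad|a_i|\le\theta-1\ \text{ on }W^c .$$
Its probability is at least
$$(cL^{-2})^{n}\,e^{-j(\theta+1)^2/2}\,(1-S/m)^m\gtrsim e^{-SL}.$$

Optimality of $\hat x$ gives $\operatorname{sgn}(x_\Delta)'h_\Delta+\|h_{W^c}\|_1\le0$. Multiply this by $\theta$ and compare it with $a'h$. On the event above, we get
$$\|h_{W^c}\|_1\le|a'h|+L^{-2}\|h_W\|_1\le\sqrt n\,\big(2\epsilon+L^{-2}\|h\|\big).$$

The other $n-1$ rows of $A$ are independent of $a$. Apply Lemma 2.1 to them, after rescaling. With conditional probability $1-o(1)$,
$$\|h\|\le C\sqrt L\,\big(\epsilon+L^{-2}\|h\|\big).$$
So $\|h\|\le C\sqrt L\,\epsilon$, and $e_t\le CL\epsilon^2\le CLD/R\le D$. Together with Step 3, this proves part 1.

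**Step 5: losing lock at a clean time.** If $s\le\delta S$, then $\hat N_{t-1}=T$ already has the required size. So assume $s>\delta S$. At a clean time, $1\le d\le n-S+j$ and $j\ge S_a/2$. Put
$$\varrho=\max(j/n,\ \epsilon/\sqrt n),$$
so that $c/R\le\varrho\le1$.

If $\varrho=j/n$, use (7). Otherwise use (6) with the added requirement on $\Pi w$. In either case, the second bound in (5) gives
$$\mathbb P\big(\|z\|_1\le4n/L,\ \ \|\hat x_T\|_\infty\le\alpha\big)\gtrsim\varrho^{\,d+1}\ge\varrho^{\,n-S}(j/n)^{j+1}\gtrsim R^{-(n-S)} .$$
Here we used $(j/n)^j\ge e^{-n}$. On this event, $|\hat N_t|\le4n/(\alpha L)\le\delta S$. Together with Step 3, this proves part 2. ∎

### G. Proofs of Theorems 3.1 and 3.2 and Corollary 3.3

By taking $\eta$ and $\delta$ small, we can bring $-\log q_+$ and $-\log q_-$ within any prescribed multiple of $SL$ of $E_{\rm loss}$ and $E_{\rm acq}$, respectively. Let
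$$\mathcal C_+=\{e_t\le D\},\qquad \mathcal C_-=\{|\hat N_t|\le\delta S\}.$$
States in $\mathcal C_+$ are locked, and states in $\mathcal C_-$ are not. Also, a locked state has $k_t\ge(1-\delta)S$. Section IV therefore gives two facts, for either sign.

* **(i)** A window of $2H$ steps avoids $\mathcal C_\pm$ with probability at most $(1-p_\pm)^H$.
* **(ii)** After a visit to $\mathcal C_\pm$, the lock status changes within $H$ steps with probability at most $Hq_\pm$.

**Proof of Theorem 3.1.** From an accurate start,
$$\mathbb P(\tau_{\rm loss}\le H)\le Hq_+,\qquad \mathbb P(\tau_{\rm loss}>2H)\le(1-p_-)^H .$$
These bounds give part 1, both in probability and in mean. Part 2 follows in the same way from $q_-$ and $p_+$.

For part 3, before the first mistake we have $T_t=N_{t-1}$, $j=S_a$ and $d=n-S$. By (4), a mistake forces $X_t\ge c\sqrt{R/L}$, which has probability at most $(CL/R)^{(1-\eta)(n-S)/2}$. By (7), a mistake has probability at least $e^{-o(SL)}R^{-(n-S)/2}$. So $\tau_1$ lies stochastically between two geometric variables with the claimed exponent. ∎

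**Proof of Theorem 3.2.** *Upper bounds.* Suppose that $E_{\rm acq}\le E_{\rm loss}$, and take $H=\lceil SL^2/p_+\rceil$. Then $2H\le t_*$. Apply (i) to the window $[t-2H,t]$, and apply (ii) at the first visit to $\mathcal C_+$ in that window. This gives
$$\mathbb P(\text{not locked at }t)\le e^{-SL^2}+2Hq_+ . \tag{8}$$
If instead $E_{\rm loss}\le E_{\rm acq}$, the same argument with the signs exchanged bounds $\mathbb P(\text{locked at }t)$.

*Lower bounds.* Take $H=\lfloor\min(1/(4q_-),1/p_-)\rfloor$. Again $2H\le t_*$. By (i), the window $[t-2H,t]$ meets $\mathcal C_-$ with probability at least $Hp_-/2$. By (ii), after the first such visit the algorithm stays unlocked up to time $t$ with probability at least $1/2$. So
$$\mathbb P(\text{not locked at }t)\ge c\min(1,p_-/q_-).$$
In the same way, $\mathbb P(\text{locked at }t)\ge c\min(1,p_+/q_+)$.

Letting $\eta$ and $\delta$ tend to zero after $S\to\infty$, we obtain
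$$\log\mathbb P(\text{not locked at }t)=-\max(E_{\rm loss}-E_{\rm acq},0)+o(SL),$$
$$\log\mathbb P(\text{locked at }t)=-\max(E_{\rm acq}-E_{\rm loss},0)+o(SL).$$
Subtracting proves the theorem. ∎

**Proof of Corollary 3.3.** Note that $E_{\rm loss}-E_{\rm acq}=(n-n_c)\log R$. In both parts, this difference has absolute value at least $cSL$. Take $\eta$ and $\delta$ small in terms of $\kappa$.

In part 1, the right side of (8) is at most $e^{-cSL}$. From an accurate start, (8) also holds for $t\le2H$, by (ii). Apply (8) at time $t-1$. Then use the second claim of Proposition 4.1, together with (1).

In part 2, take $2\delta\le\kappa$ and $H=\lceil SL^2/p_-\rceil$. Apply Proposition 4.4 from the first visit to $\mathcal C_-$ in $[t-2H,t]$. This gives
$$\mathbb P(k_t>\kappa S)\le e^{-SL^2}+2Hq_-+e^{-S}\le e^{-cS}. \qquad ∎$$
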